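# Accelerated Player Sampling for Solving Monotone Games without a Potential

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized coordinate descent minimizes a convex function at a cost governed by its coordinate-wise smoothness constants. We show that the same is possible for monotone games, which need not have a potential. If player $i$ has condition number $\kappa_i$, our method finds an equilibrium with $n^{o(1)}\sum_i\kappa_i\log(1/\epsilon)$ single-player gradient evaluations. This improves bounds based on the Lipschitz constant of the whole game by a factor of up to $n^{1-o(1)}$. If the Jacobians have numerical range in a sector of half-angle $\theta$, each $\kappa_i$ improves to $\kappa_i^{\pi/(2\pi-2\theta)}$. A lower bound for all randomized algorithms matches these complexities up to the factor $n^{o(1)}$.

## 1 Introduction

We study the equilibrium problem

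$$\text{find } x_*\in\mathbb R^d \ \text{ such that }\ 0\in F(x_*),\qquad F=A+\partial r,\qquad r(x)=\sum_{i=1}^n r_i(x^i). \tag{1}$$

Here $x=(x^1,\dots,x^n)$ is divided into $n$ blocks, called players, $A=(A^1,\dots,A^n)$ maps $\mathbb R^d$ to itself, and each $r_i$ is closed, proper and convex.

If $A^i$ is the gradient of the loss of player $i$ in its own action, (1) describes a Nash equilibrium, with constraints or regularizers in $r_i$. If $A=\nabla f$, it is composite minimization. If $A^i(x)=C_i^\top P(\sum_jC_jx^j)$, it is an aggregative equilibrium with a price map $P$ that need not be a gradient.

A *query* returns $A^i(x)$ for one player $i$ and one point $x\in\mathbb R^d$. The proximal maps of the $r_i$ are known. Complexity means the expected number of queries. We use two assumptions.

**Assumption 1.** There are $\ell_i>0$ such that for all $x,y$ and each $i$,
$$\|A^i(x)-A^i(y)\|^2\le \ell_i\,\langle A(x)-A(y),x-y\rangle .$$

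**Assumption 2.** There are $\mu_i>0$ such that for all $g\in F(x)$ and $g'\in F(y)$,
$$\langle g-g',x-y\rangle\ge\|x-y\|_\mu^2:=\sum_i\mu_i\|x^i-y^i\|^2 .$$

For the gradient of a convex function, Assumption 1 is exactly block-wise $\ell_i$-smoothness. In the aggregative example with a $1/L$-cocoercive $P$, it holds with $\ell_i=L\|C_i\|^2$. We put $\kappa_i=\max\{1,\ell_i/\mu_i\}$. Given a starting point $x_0$, we call $x$ *$\epsilon$-accurate* if $\mathbb E\|x-x_*\|_\mu^2\le\epsilon^2\|x_0-x_*\|_\mu^2$.

A third parameter measures how far $A$ is from a gradient. Let $\Sigma_\theta=\{z\in\mathbb C:|\arg z|\le\theta\}\cup\{0\}$. A real matrix $J$ is *$\theta$-sectorial* if $v^*Jv\in\Sigma_\theta$ for all complex vectors $v$.

**Assumption 3.** Either $\theta=\pi/2$, or $0\le\theta<\pi/2$ and $A$ is continuously differentiable with $\theta$-sectorial Jacobians.

Thus $\theta=\pi/2$ imposes nothing, and $\theta=0$ is the potential case. Throughout,
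$$\beta=2-\frac{2\theta}{\pi},\qquad a=\frac1\beta\in\Big[\frac12,1\Big].$$

With a potential, randomized coordinate descent [1] has complexity $\tilde O(\sum_i\kappa_i)$, and acceleration reduces this to $\tilde O(\sum_i\sqrt{\kappa_i})$ [2, 3, 4]. These analyses pay for the sampling noise with a decrease of the objective function.

Without a potential, there are randomized block methods [5, 6, 7], cyclic methods [8], player-sampling methods [9] and variance-reduced methods [10]. Their guarantees involve Lipschitz or cocoercivity conditions on the whole operator. The resulting constant can be as large as $\sum_i\ell_i$, which cancels the benefit of evaluating one player at a time. Azizian et al. [11] obtained acceleration from the shape of the Jacobian spectrum, but their methods evaluate all players and their guarantees for nonlinear games are local. To our knowledge, it has been open whether player-wise constants determine the complexity of (1).

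We show that they do, up to a subpolynomial factor in $n$. Our method has complexity
$$n^{o(1)}\sum_{i=1}^n\kappa_i^{a}\,\log\frac1\epsilon ,$$
and $\Omega(\sum_i\kappa_i^a\log(1/\epsilon))$ queries are necessary. For fixed $\theta<\pi/2$ and comparable $\kappa_i$, the gap is polylogarithmic in $n$. When all $\kappa_i$ equal $\kappa$, every method that evaluates the whole operator needs $\Omega(n^{1+a}\kappa^a\log(1/\epsilon))$ queries. Sampling therefore gains a factor $n^{a-o(1)}$ over all such methods.

The main step replaces the game by a smaller game among a random mini-batch of players. We solve this game recursively and control its error by leave-one-out stability, which needs no objective function.

Section 2 gives the inequality that permits acceleration, and Section 3 analyzes the mini-batch game. Section 4 combines them into an algorithm. Section 5 gives the lower bounds.

## 2 Sectorial Operators

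We begin with notation. For a random vector, $\|X\|_{\mathbb E}=(\mathbb E\|X\|^2)^{1/2}$. Constants in $O(\cdot)$ are absolute unless indicated, and $\mathrm i$ is the imaginary unit.

A problem has *modulus* $\sigma$ if Assumption 2 holds with every $\mu_i=\sigma$. The change of variables $x^i\mapsto\sqrt{\mu_i}x^i$, $A^i\mapsto A^i/\sqrt{\mu_i}$ gives modulus 1, replaces $\ell_i$ by $\ell_i/\mu_i$ and preserves $\theta$. We call it *rescaling*. Summing Assumption 1 over $i$ shows that $A$ is monotone and $(\sum_i\ell_i)$-Lipschitz. Hence $F$ is maximal monotone, and $c\in F(x)$ has a unique solution for every $c$.

For $\theta<\pi/2$, Assumption 1 only requires smoothness in each player's own action. Indeed, $A(x)-A(y)=J(x-y)$ for an averaged Jacobian $J$, which is sectorial. We can write $J=S^{1/2}(I+Z)S^{1/2}$ with $S\succeq0$, $Z$ skew and $\|Z\|\le\tan\theta$. Thus $(u^\top Jv)^2\le\sec^2\theta\,(u^\top Ju)(v^\top Jv)$. If $A^i$ is $L_i$-Lipschitz in $x^i$, taking $u$ in block $i$ gives $\ell_i=L_i\sec^2\theta$.

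A convolution operator on $\ell^2(\mathbb Z;\mathbb R^d)$ has *symbol* $m(\omega)$ if it multiplies the sequence $(e^{\mathrm i\omega t})_t$ by $m(\omega)$. Our operators are real, so it suffices to specify $\omega\in[0,\pi]$. The difference $(\Delta x)_t=x_t-x_{t-1}$ has symbol $1-e^{-\mathrm i\omega}$.

For a convex gradient, $\sum_t\langle\nabla f(x_t),x_t-x_{t-1}\rangle\ge0$ along closed paths. The next lemma replaces this fact. Its proof is in Supplement A.

**Lemma 1.** For each $\theta\in[0,\pi/2]$ there is a real convolution operator $M$ with symbol
$$(1-e^{-\mathrm i\omega})e^{-\mathrm i\alpha(\omega)},\qquad 0\le\alpha(\omega)\le\min\{\theta,\pi-\omega\},$$
with the following property. If $G:\mathbb R^d\to\mathbb R^d$ is Lipschitz, $G(0)=0$, and its Jacobian is $\theta$-sectorial almost everywhere, then
$$\sum_t\langle G(x_t),(Mx)_t\rangle\ge0\qquad\text{for all }x\in\ell^2 .$$

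Inequalities of this type go back to Zames and Falb [12]. They were applied to optimization in [13] and to games in [14].

## 3 Stochastic Variance Reduction over Players

In this section every $r_i$ is $\nu$-strongly convex. Define the response map
$$T^i(z)=\arg\min_{x^i}\ \langle A^i(z),x^i\rangle+r_i(x^i).$$
It satisfies $T(x_*)=x_*$ and $\|T^i(z)-T^i(z')\|\le\|A^i(z)-A^i(z')\|/\nu$.

Fix an anchor $y$. Form a mini-batch $S$ by including each player independently with probability
$$p_i=\min\{1,\,64\ell_i/\nu\}.$$
The *mini-batch problem* asks for $z$ such that
$$z^i=y^i\ \ (i\notin S),\qquad 0\in A^i(z)+\partial r_i\big(y^i+p_i(z^i-y^i)\big)\ \ (i\in S). \tag{2}$$
Each sampled player magnifies its displacement from the anchor by $1/p_i$. The anchor acts as a control variate, as in SVRG [15].

Problem (2) is an instance of (1) on the players in $S$, with regularizers $p_i^{-1}r_i(y^i+p_i(\cdot-y^i))$. It has the same $\ell_i$ and $\theta$, and it has $\mu_i=p_i\nu$. Let $z_S$ be its solution, and put $\|v\|_p^2=\sum_ip_i\|v^i\|^2$.

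**Lemma 2.** Suppose Assumption 1 holds, and let $\rho=\|y-x_*\|$. Then
$$\|T(z_S)-x_*\|_{\mathbb E}\le\frac\rho6,\qquad \mathbb E\|z_S-y\|_p^2\le\Big(\frac{8\rho}7\Big)^2 .$$

The proof uses a leave-one-out exchange, as in algorithmic stability [16] and in the analysis of row sampling [17].

*Proof.* For a player $i$, write $z_+=z_{S\cup\{i\}}$, $z_-=z_{S\setminus\{i\}}$ and $x_+^i=T^i(z_+)$. The points $z_\pm$ depend on $i$, but not on whether $i\in S$. Let $x_+$ be the vector with blocks $x^i_+$. By (2),
$$z_+^i-y^i=(x_+^i-y^i)/p_i .$$

For $j\in S\setminus\{i\}$, monotonicity of $\partial r_j$ gives $\langle A^j(z_+)-A^j(z_-),z_+^j-z_-^j\rangle\le0$. The players outside $S\cup\{i\}$ do not move. Assumption 1 therefore yields
$$\|A^i(z_+)-A^i(z_-)\|^2\le\ell_i\langle A^i(z_+)-A^i(z_-),z_+^i-y^i\rangle .$$
If $p_i<1$, it follows that
$$\|A^i(z_+)-A^i(z_-)\|\le\frac{\ell_i}{p_i}\|x_+^i-y^i\|=\frac\nu{64}\|x_+^i-y^i\|. \tag{3}$$

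Conditioned on $S\setminus\{i\}$, the expectation of $\langle A^i(z_S)-A^i(x_*),z_S^i-x_*^i\rangle$ is
$$\begin{aligned}
&p_i\Big\langle A^i(z_+)-A^i(x_*),\,y^i-x_*^i+\frac{x_+^i-y^i}{p_i}\Big\rangle+(1-p_i)\langle A^i(z_-)-A^i(x_*),y^i-x_*^i\rangle\\
&\qquad=\langle A^i(z_+)-A^i(x_*),x_+^i-x_*^i\rangle+(1-p_i)\langle A^i(z_-)-A^i(z_+),y^i-x_*^i\rangle .
\end{aligned}$$
By strong convexity of $r_i$, the first term on the right is at most $-\nu\|x_+^i-x_*^i\|^2$. The second vanishes if $p_i=1$ and is bounded by (3) otherwise.

Put $X=\|x_+-x_*\|_{\mathbb E}$. Summing over $i$ and using monotonicity of $A$, we get
$$0\le-X^2+\frac1{64}(X+\rho)\rho .$$
Hence $X\le\rho/7$ and $\|x_+-y\|_{\mathbb E}\le8\rho/7$.

If $i\in S$, then $T^i(z_S)=x_+^i$. Otherwise (3) gives $\|T^i(z_S)-x^i_+\|\le\|x^i_+-y^i\|/64$. So $\|T(z_S)-x_*\|_{\mathbb E}\le\rho/7+\rho/56\le\rho/6$. Finally, $\mathbb E\|z_S-y\|_p^2=\mathbb E\|x_+-y\|^2$. ∎

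## 4 Algorithms

Our method, *Accelerated Player Sampling (APS)*, alternates two reductions. The first adds regularization, which makes the probabilities $p_i$ small. The second passes to a mini-batch problem. Both are stated in terms of the following notion.

A *solver* for a problem with modulus $\sigma$ takes any $y\in\mathbb R^d$ and returns a pair $(x,g)$ with
$$g\in F(x),\qquad\|g\|_{\mathbb E}\le\frac\sigma2\|y-x_*\|.$$
Every call uses fresh randomness. Since $\sigma\|x-x_*\|\le\|g\|$, running a solver $j$ times in succession gives
$$\sigma\|x-x_*\|_{\mathbb E}\le\|g\|_{\mathbb E}\le2^{-j}\sigma\|y-x_*\|. \tag{4}$$

The first reduction is an accelerated inexact proximal point scheme in the spirit of Catalyst [18], with momentum of fractional order $\beta$. Given $\Lambda\ge8\sigma$ and $\delta\in(0,1)$, set
$$\lambda=\Lambda-\sigma,\qquad\gamma=\Big(\frac{\delta^2\sigma}{1440\Lambda}\Big)^a,\qquad m=\Big\lceil\frac{16}{\gamma\delta^2}\Big\rceil,\qquad N=3m,$$
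$$h(\zeta)=\sum_{j\ge0}h_j\zeta^j=1+(1+6\gamma-\zeta)^{-\beta},\qquad\eta=\frac1{\lambda h_0}.$$
Note that $1\le h_0\le2$. Let $\chi_t=\max\{0,\min\{t/m,\,1,\,3-t/m\}\}$. One stage is as follows.

> **Algorithm 1** $(x_0,\ g_0\in F(x_0),\ \Lambda,\ \delta)$
>
> Set $u_0\leftarrow0$. For $t=1,\dots,N$:
>
> 1. $v_t\leftarrow x_0-\eta\sum_{j=1}^{t-1}h_ju_{t-j}$.
> 2. Let $F_t(x)=F(x)-(1-\chi_t)g_0+\lambda(x-v_t)$, which has modulus $\Lambda$.
> 3. Run a solver for $F_t$ four times in succession from $y_t=v_t-u_{t-1}/\lambda$, obtaining $(x_t,q_t)$.
> 4. $u_t\leftarrow q_t-\lambda(x_t-v_t)$.
>
> Return $\bar x=\frac1m\sum_{t=m+1}^{2m}x_t$.

### 4.1 Convergence analysis of a single stage

**Lemma 3.** Suppose Assumptions 1–3 hold with modulus $\sigma$. Algorithm 1 returns a point with $\|\bar x-x_*\|_{\mathbb E}\le\delta\|g_0\|/\sigma$. For constant $\delta$, it makes $O((\Lambda/\sigma)^a)$ solver calls.

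Translate so that $x_0=0$, and put $R=\|g_0\|/\sigma$. Let $e_t=q_t/\lambda$, and set $x_t=u_t=e_t=0$ outside $1\le t\le N$. If $H$ is the causal convolution with coefficients $h_j$, the algorithm satisfies
$$x_t=-\eta(Hu)_t+e_t,\qquad u_t+(1-\chi_t)g_0\in F(x_t)\qquad(t\le N). \tag{5}$$

Let $f_t=\chi_tg_0$, and let $c_t$ solve $(1-\chi_t)g_0\in F(c_t)$. Then $c_t=0$ when $\chi_t=0$, and $c_t=x_*$ when $\chi_t=1$. Strong monotonicity gives $\|c_t-c_s\|\le R|\chi_t-\chi_s|$. So, in $\ell^2$,
$$\|c\|^2\le3mR^2,\qquad\|\Delta c\|^2\le\frac{2R^2}m,\qquad\|\Delta f\|^2=\frac{2\sigma^2R^2}m. \tag{6}$$

Put $K=M+\gamma I$. We need two more lemmas, proved in Supplements B and C.

**Lemma 4.** Let $D=1-e^{-\mathrm i\omega}$. The symbol of $K$ satisfies
$$\operatorname{Re}K(\omega)\ge\frac{|D|^2}2+\gamma,\qquad\operatorname{Re}\big[K(\omega)h(e^{-\mathrm i\omega})\big]\ge\frac{|D|^2}2+\gamma+\frac\gamma2|D+6\gamma|^{-\beta}.$$

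In particular $K$ is coercive. By the Lax–Milgram theorem, there are unique $\hat x,\hat u\in\ell^2$ that agree with $x,u$ for $t\le N$ and satisfy
$$(K\hat x)_t=0,\qquad(K^*\hat u)_t=0\qquad(t>N).$$
They depend linearly on $x$ and $u$, and are used only in the analysis.

**Lemma 5.** For every realization of Algorithm 1,
$$\langle\hat u,K\hat x\rangle\ge\gamma\sigma\|\hat x-c\|^2+\gamma\langle\hat u,c\rangle+\langle f,M\hat x\rangle .$$

*Proof of Lemma 3.* By (5) and causality, $\hat x$ and $-\eta H\hat u+e$ agree for $t\le N$. Since $K^*\hat u$ vanishes for $t>N$,
$$\langle\hat u,K\hat x\rangle=-\eta\langle\hat u,KH\hat u\rangle+\langle K^*\hat u,e\rangle .$$
Let $U=\frac12\|\Delta\hat u\|^2+\gamma\|\hat u\|^2$, and let $V$ be the operator with symbol $|D+6\gamma|^{\beta/2}$. Lemmas 4 and 5 give
$$\eta U+\frac{\eta\gamma}2\|V^{-1}\hat u\|^2+\gamma\sigma\|\hat x-c\|^2\le\langle K^*\hat u,e\rangle-\gamma\langle\hat u,c\rangle-\langle f,M\hat x\rangle. \tag{7}$$
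All second moments are finite, by induction on $t$. We bound the three terms on the right.

For the first term, note that $y_t-x_t=((\Delta u)_t-q_t)/\lambda$, and that $x_t$ is within $\|q_t\|/\Lambda$ of the zero of $F_t$. By (4) and $\Lambda/\lambda\le8/7$,
$$16\|q_t\|_{\mathbb E}\le\frac87\big(\|(\Delta u)_t\|_{\mathbb E}+\|q_t\|_{\mathbb E}\big)+\|q_t\|_{\mathbb E}.$$
Hence $\|e\|_{\mathbb E}\le\|\Delta\hat u\|_{\mathbb E}/(12\lambda)$. Also $\|K^*\hat u\|^2\le4U$, because $|K(\omega)|\le|D|+\gamma$ and $\gamma\le1$. Using $1/\lambda\le2\eta$, we obtain
$$\mathbb E\langle K^*\hat u,e\rangle\le\frac{2\sqrt2}{12\lambda}\mathbb EU\le\eta\,\mathbb EU .$$

For the second term, $|D+6\gamma|^\beta\le2(6\gamma)^{\beta-2}(|D|^2+36\gamma^2)$. With (6) and $\gamma m\ge1$, this gives $\|Vc\|^2\le360\gamma^\beta mR^2$. Therefore
$$\gamma|\langle\hat u,c\rangle|\le\frac{\eta\gamma}2\|V^{-1}\hat u\|^2+360\lambda\gamma^{1+\beta}mR^2 .$$

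For the third term, $\|M^*f\|=\|\Delta f\|$, so
$$|\langle f,M\hat x\rangle|\le\|\Delta f\|\big(\|\hat x-c\|+\|c\|\big)\le\frac{\gamma\sigma}2\|\hat x-c\|^2+4\sigma R^2 .$$

Substitute these bounds into (7) and take expectations. Since $c_t=x_*$ for $m<t\le2m$,
$$\mathbb E\|\bar x-x_*\|^2\le\frac1m\mathbb E\|\hat x-c\|^2\le\Big(\frac{720\gamma^\beta\Lambda}\sigma+\frac8{\gamma m}\Big)R^2\le\delta^2R^2 .$$
∎

### 4.2 Multi-stage scheme

A stage turns a small residual into a small distance. To obtain a solver we also need the converse step. We get it by recursive regularization, a device used for gradient norms in [19].

**Lemma 6.** Let $B=8^j$ with $j\ge1$. A problem with modulus $\sigma$ has a solver that consists of $O(B^a)$ calls to solvers for problems $F+(B-1)\sigma I-c$, with $c\in\mathbb R^d$. It makes no other queries.

*Proof.* Say that $F+(8^l-1)\sigma I-c$ has level $l$. Its modulus is $\sigma_l=8^l\sigma$. We construct solvers by downward induction from level $j$.

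Let $F'$ have level $l<j$, and let $y$ be at distance $\rho$ from its zero. The operator $F'+7\sigma_l(\cdot-y)$ has level $l+1$, and by monotonicity its zero is within $\rho$ of $y$. One solver call from $y$ returns $(x,q)$ with $\|q\|_{\mathbb E}\le4\sigma_l\rho$ and $\|x-y\|_{\mathbb E}\le3\rho/2$. Thus
$$g=q-7\sigma_l(x-y)\in F'(x),\qquad\|g\|_{\mathbb E}\le15\sigma_l\rho .$$

Perform this step, then Algorithm 1 with $\Lambda=B\sigma$ and $\delta=1/450$, and then this step again. The final residual has $\|g\|_{\mathbb E}\le15^2\delta\sigma_l\rho=\sigma_l\rho/2$, so this is a solver.

The number $N_l$ of level-$j$ calls satisfies $N_j=1$ and $N_l\le2N_{l+1}+O(8^{(j-l)a})$. Since $8^a\ge\sqrt8>2$, we get $N_0=O(B^a)$. ∎

The problems produced by Lemma 6 have modulus $2\nu$ and $\nu$-strongly convex regularizers, where $\nu=B\sigma/2$. So Section 3 applies to them.

**Lemma 7.** Suppose a problem has modulus $2\nu$ and each $r_i$ is $\nu$-strongly convex. Put $\Gamma=\sum_i\ell_i/(p_i\nu)$. There is a solver that uses $O(n\log(2+\Gamma))$ queries and $O(\log^2(2+\Gamma))$ calls to solvers for rescaled mini-batch problems. If $\sum_i\ell_i\le\nu/2$, then $n$ queries alone suffice.

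*Proof.* For any $z,z'$, let $E=\langle A(z)-A(z'),z-z'\rangle$. Assumption 1 and the Cauchy–Schwarz inequality give $E\le\sum_i\sqrt{\ell_iE}\,\|z^i-z'^i\|$, so $E\le\nu\Gamma\|z-z'\|_p^2$. Also $\|A(z)-A(z')\|^2\le\nu\Gamma E$. Hence
$$\|T(z)-T(z')\|\le\Gamma\|z-z'\|_p .$$

Given an anchor $y$, draw $S$ and run a solver for (2) $\lceil\log_2(2+4\Gamma)\rceil$ times, starting from $y$. Call the result $z$. By (4) and Lemma 2,
$$\|T(z)-x_*\|_{\mathbb E}\le\Big(\frac16+\frac14\cdot\frac87\Big)\|y-x_*\|\le\frac12\|y-x_*\|.$$
Computing $T(z)$ costs $n$ queries. Take it as the next anchor, and repeat $O(\log(2+\Gamma))$ times.

From the last anchor $y'$, return $x=T(y')$ and $g=A(x)-A(y')\in F(x)$. With $L=\sum_i\ell_i\le\nu\Gamma$,
$$\|g\|\le L(1+L/\nu)\|y'-x_*\|.$$
This gives $\|g\|_{\mathbb E}\le\nu\|y-x_*\|$, as required. If $L\le\nu/2$, this last step is already a solver. It evaluates the operator twice, and we absorb the factor 2 into the constants. ∎

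We now combine the reductions recursively, much as in recursive preconditioning of linear systems [20]. A problem has *weights* $w_i\ge1$ if $\ell_i/\mu_i\le w_i/64$. By increasing the $\ell_i$ we may assume equality. Fix $b$ such that $2b\ge8$ is a power of 8.

> **Algorithm 2** (solver for a problem with weights $w$, at remaining depth $k$)
>
> 1. If there are no players, return. Otherwise rescale to modulus 1.
> 2. If $k=0$, apply Lemma 6 with the least admissible $B\ge\sum_iw_i$. Answer its calls by the last case of Lemma 7.
> 3. If $k>0$, apply Lemma 6 with $B=2b$. Answer its calls by Lemma 7, and solve the mini-batch problems by Algorithm 2 at depth $k-1$.

By induction, Algorithm 2 is a solver. In step 3 we have $\nu=b$. So player $i$ is retained with probability $\min\{1,w_i/b\}$, and its new weight is $\max\{1,w_i/b\}$. Let $n_j$ be the number of players after $j$ recursive steps. It is a sum of independent Bernoulli variables, and
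$$\mathbb En_j=\sum_i\min\{1,w_i/b^j\}. \tag{8}$$

Let $W=\sum_iw_i$, and start at the least depth $k\ge1$ with $b^k\ge W$. Weights never increase, so $\Gamma\le W$ throughout. A call with $n'$ players and positive depth makes at most $\mathcal Dn'$ queries and at most $\mathcal D$ recursive calls, where
$$\mathcal D=C_0b^a\log^2(2+W)$$
and $C_0\ge1$ is an absolute constant.

At the bottom all weights equal 1, so a call costs $O(n_k^2)$ queries. By (8), $\mathbb En_k\le1$, and hence $\mathbb En_k^2\le2$. The call counts and sampling probabilities depend only on the weights. The expected number of queries is therefore at most
$$\sum_{j=1}^k\mathcal D^j\,\mathbb En_{j-1}+O(\mathcal D^k). \tag{9}$$
Using $\min\{1,s\}\le s^a$, $b^k\le bW$ and $W^a\le\sum_iw_i^a$, we bound this by
$$O\Big(k\,\big(C_0\log^2(2+W)\big)^k\,b^a\sum_iw_i^a\Big). \tag{10}$$

APS first removes the dependence of $W$ on the condition numbers. It rescales (1) and lets $B_0$ be the largest power of 8 not exceeding $\max\{1,\max_i\kappa_i/n^2\}$. It applies Lemma 6 with $B_0$, skipping this step if $B_0=1$, and answers the calls by Algorithm 2. The weights are $w_i=\max\{1,64\kappa_i/B_0\}$, so $W\le512n^3$. Because $a\ge1/2$,
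$$B_0^a\sum_iw_i^a\le nB_0^a+64\sum_i\kappa_i^a\le65\sum_i\kappa_i^a .$$
Choose $\log b=\sqrt{\log(n+2)\log\log(n+2)}+O(1)$ in (10), and repeat the solver $\lceil\log_2(1/\epsilon)\rceil$ times. We have proved the following.

**Theorem 1.** Under Assumptions 1–3, for $0<\epsilon\le1/2$, APS finds an $\epsilon$-accurate point with complexity
$$O\Big(e^{C\sqrt{\log(n+2)\log\log(n+2)}}\ \sum_{i=1}^n\kappa_i^{a}\,\log\frac1\epsilon\Big),$$
where $C$ is an absolute constant. In particular, the bound holds with $a=1$ under Assumptions 1 and 2 alone.

When $a<1$, the number of players can shrink faster than the number of calls grows. Let $\bar\kappa=\frac1n\sum_i\kappa_i$, and take $B_0$ to be the largest power of 8 not exceeding $\bar\kappa$. Then $W\le513n$. Choose the least admissible $b$ with $\mathcal D\le b/2$. Since $\mathbb En_j\le W/b^j$, the sum (9) is $O(bW)$. This gives a second bound.

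**Theorem 2.** Under Assumptions 1–3 with $\theta<\pi/2$, for $0<\epsilon\le1/2$, APS with these parameters has complexity
$$O_\theta\Big(n\,\bar\kappa^{a}\,\log^{2/(1-a)}(n+2)\,\log\frac1\epsilon\Big).$$

Table 1 compares the bounds for equal condition numbers.

**Table 1.** Worst-case complexity for $\kappa_i=\kappa$, omitting logarithmic factors.

| Operator | Method or bound | Queries |
|---|---|---|
| Potential, $\theta=0$ | Accelerated coordinate descent [2, 3, 4] | $n\sqrt\kappa$ |
| Any $\theta$ | Extragradient | $n^2\kappa$ |
| Any $\theta$ | Lower bound for whole-operator methods (Corollary 1) | $n^{1+a}\kappa^a$ |
| $\theta=\pi/2$ | **APS** | $n^{1+o(1)}\kappa$ |
| Fixed $\theta<\pi/2$ | **APS** | $n\kappa^a$ |
| Any $\theta$ | Lower bound for all methods (Theorem 3) | $n\kappa^a$ |

## 5 Lower Bounds

The next theorem places no span restriction on the algorithm. It is proved in Supplement D.

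**Theorem 3.** Let $\theta\in[0,\pi/2]$, let $\kappa_i\ge4$ for all $i$, and put $\mathcal K=\sum_i\kappa_i^a$. For every randomized algorithm with at most $N$ queries, there is an affine instance satisfying Assumptions 1–3 with $r=0$, $\mu_i=1$, $\ell_i=\kappa_i$, $x_0=0$ and $\|x_*\|=1$, on which the output satisfies
$$\|x-x_*\|\ge\tfrac12e^{-4N/\mathcal K}$$
with probability at least $0.9$. The dimension may depend on $N$.

By Markov's inequality, an $\epsilon$-accurate algorithm needs at least $\frac{\mathcal K}{16}\log\frac1{4\epsilon}$ queries in expectation. So Theorem 1 is optimal up to $n^{o(1)}$.

The blocks of the hard instance are $P(x)=J(x-x_*)$ with $J$ normal, and in general not symmetric. If each $A^i$ must be the gradient of a player's own loss, replace each block by two players with fields
$$c(x-y)+P(y),\qquad c(y-x)+P(x),\qquad c=\frac{\kappa_i+1}2 .$$
Each field is a gradient in the player's own variable, and can be simulated by one query to $P$. The solution is $(x_*,x_*)$. The Jacobian is orthogonally similar to $J\oplus(2cI-J)$, which satisfies the same assumptions by Supplement D. Hence the lower bound also holds, up to a constant, for Nash equilibria when the players come in pairs with equal $\kappa_i$.

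**Corollary 1.** Let all $\kappa_i=\kappa\ge8$ and $\epsilon\le1/8$. A method that queries all $n$ players at each point it visits has worst-case complexity $\Omega(n^{1+a}\kappa^a\log(1/\epsilon))$.

*Proof.* Take a one-block instance $P$ from Theorem 3 with condition number $n\kappa/2$ and Jacobian $J$. Define $A^i(x)=x^i-\bar x+P(\bar x)$, where $\bar x=\frac1n\sum_jx^j$. The Jacobian of $A$ acts as $J$ on vectors with equal blocks, and as the identity on their orthogonal complement. So Assumptions 2 and 3 hold. Assumption 1 holds with $\ell_i=\kappa$, because
$$\|v^i-\bar v+J\bar v\|^2\le2\sum_j\|v^j-\bar v\|^2+n\kappa\langle J\bar v,\bar v\rangle\le\kappa\langle\nabla A\,v,v\rangle .$$
One query to $P$ simulates a full evaluation of $A$, and the block average of an $\epsilon$-accurate point is $\epsilon$-accurate for $P$. Thus $\Omega((n\kappa)^a\log(1/\epsilon))$ full evaluations are needed. ∎

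## 6 Conclusion

Player-wise condition numbers determine the query complexity of (1) up to a factor $n^{o(1)}$, for every sector angle and without a potential. We do not know whether this factor can be removed. Our bounds count queries only. APS stores the residuals of each stage and may query $A$ outside the domain of $r$, and we have not optimized its constants.

---

# Supplementary Materials

## A Proof of Lemma 1

We extend the sequence to a harmonic function on a half-plane and integrate the sector condition. The boundary conditions are those of a Hall plate with contacts, which are classically treated by conformal mapping [21].

First let $0<\theta\le\pi/2$ and $\vartheta=\theta/\pi$. For $0<s<1/2$ and $0\le\omega\le2\pi$, define
$$\varrho(s)=(2\sin\pi s)^{\vartheta-1}(2\cos\pi s)^{-\vartheta},\qquad Q(\omega)=\int_0^{1/2}e^{\mathrm i(\pi-\omega)s}\varrho(s)\,ds .$$
Then $\operatorname{Re}Q>0$ and $Q(2\pi-\omega)=\overline{Q(\omega)}$. Let $M$ have symbol $(1-e^{-\mathrm i\omega})\overline{Q(\omega)}/Q(\omega)$, so that $\alpha=2\arg Q$.

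For $\omega\in[0,\pi]$, the phases in the integral lie in $[0,(\pi-\omega)/2]$. Hence $0\le\alpha\le\pi-\omega$. On this interval $\operatorname{Im}Q$ decreases and $\operatorname{Re}Q$ increases, so $\alpha(\omega)\le\alpha(0)$. The identity $\int_0^{\pi/2}\tan^cu\,du=\pi/(2\cos(\pi c/2))$, valid for $|c|<1$, gives
$$Q(0)=\frac1{4\sin(\theta/2)}+\frac{\mathrm i}{4\cos(\theta/2)} .$$
Thus $\alpha(0)=\theta$.

We first prove the inequality, summed over one period, for an $N$-periodic sequence $(x_k)$. Mollification preserves the sector condition, so we may assume that $G$ is smooth.

Write $x_k-x_{k-1}=\sum_\omega d_\omega e^{\mathrm i\omega k}$, where $\omega$ ranges over $\frac{2\pi}N\{1,\dots,N-1\}$. On the upper half-plane, with principal branches, put
$$P(z)=\sum_\omega\frac{d_\omega}{Q(\omega)}e^{\mathrm i(\omega-\pi)z},\qquad w(z)=e^{\mathrm i\theta/2}e^{\mathrm i\pi z}(1-e^{2\pi\mathrm iz})^{\vartheta-1}(1+e^{2\pi\mathrm iz})^{-\vartheta}.$$
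The function $P$ is real on the real axis. For $k\in\mathbb Z$ and $0<s<1/2$,
$$w(k+s)=(-1)^k\,\mathrm i\,\varrho(s),\qquad w(k-s)=-(-1)^k\,\mathrm ie^{\mathrm i\theta}\varrho(s).$$

The function $Pw/\sin\theta$ is analytic, is $N$-periodic, and decays exponentially as $\operatorname{Im}z\to\infty$. It therefore has a bounded $N$-periodic primitive $\Phi$. The singularities of $w$ are integrable, so $\Phi$ extends continuously to the real axis. The boundary values of $\Phi'$ are as follows.

| Point | $\operatorname{Re}\Phi'$ | $\operatorname{Re}(e^{-\mathrm i\theta}\Phi')$ |
|---|---|---|
| $k+s$ | $0$ | $(-1)^kP(k+s)\varrho(s)$ |
| $k-s$ | $(-1)^kP(k-s)\varrho(s)$ | $0$ |

Thus $X=\operatorname{Re}\Phi$ is constant on $[k,k+\frac12]$, and its increment over $[k-\frac12,k]$ is $\sum_\omega d_\omega e^{\mathrm i\omega k}=x_k-x_{k-1}$. Choose the constant of integration so that $X=x_k$ on $[k,k+\frac12]$. The table also gives
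$$\int_k^{k+1/2}\operatorname{Re}(e^{-\mathrm i\theta}\Phi')\,dt=\sum_\omega d_\omega\frac{\overline{Q(\omega)}}{Q(\omega)}e^{\mathrm i\omega k}=(Mx)_k. \tag{11}$$

For $y>0$, let $\mathcal I(y)=\int_0^NG(X)^\top\Phi'\,dt$, with the integrand evaluated at $t+\mathrm iy$. Put $J=\nabla G(X)$ and $v=\overline{\Phi'}=\partial_tX+\mathrm i\,\partial_yX$. Using $\partial_y\Phi'=\mathrm i\,\partial_t\Phi'$ and integrating by parts,
$$\mathcal I'(y)=\int_0^N(J\partial_yX-\mathrm iJ\partial_tX)^\top\Phi'\,dt=-\mathrm i\int_0^Nv^*Jv\,dt .$$
Since $\mathcal I(\infty)=0$, we have $\mathcal I(y)\in\mathrm i\Sigma_\theta$. Therefore $\operatorname{Re}(e^{-\mathrm i\theta}\mathcal I(y))\ge0$.

Now let $y\downarrow0$. Dominated convergence applies because $|1\pm e^{2\pi\mathrm i(t+\mathrm iy)}|\ge\frac12|1\pm e^{2\pi\mathrm it}|$. By the table and (11),
$$\sum_{k=0}^{N-1}\langle G(x_k),(Mx)_k\rangle\ge0 .$$

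For a finitely supported $x$, periodize it and let $N\to\infty$. In Fourier variables the sums are Riemann sums of a continuous function, so the inequality passes to the limit. It extends to $\ell^2$ because $G$ is Lipschitz and $G(0)=0$.

Finally, if $\theta=0$, apply the result with $\theta'\downarrow0$. The operators $M$ converge in norm to $\Delta$. ∎

## B Analysis of the symbol

*Proof of Lemma 4.* The case $\omega=0$ is immediate. For $0<\omega\le\pi$, write $D=se^{\mathrm i\phi}$ with $s=2\sin(\omega/2)$ and $\phi=(\pi-\omega)/2$. Since $0\le\alpha\le2\phi$,
$$\operatorname{Re}K=s\cos(\phi-\alpha)+\gamma\ge s\cos\phi+\gamma=\frac{s^2}2+\gamma .$$

Let $\psi=\arg(D+6\gamma)\in[0,\phi]$ and $\xi=\phi-\alpha-\beta\psi$. It remains to show that
$$s\cos\xi+\gamma\cos(\beta\psi)\ge\gamma/2 .$$
We have $0\le\alpha+(\beta-1)\psi\le\theta+(\beta-1)\pi/2=\pi/2$. Hence $\phi-\psi-\pi/2\le\xi\le\pi/2-\psi$, and
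$$\cos\xi\ge\min\{\sin(\phi-\psi),\sin\psi\}\ge0 .$$

If $\psi\le\pi/6$, then $\cos(\beta\psi)\ge1/2$ and the claim follows.

If $\psi>\pi/6$, the identity $\operatorname{Im}(e^{-\mathrm i\psi}(D+6\gamma))=0$ gives $s\sin(\phi-\psi)=6\gamma\sin\psi\ge3\gamma$. In particular $s\ge3\gamma$, so $s\sin\psi\ge3\gamma/2$. Thus $s\cos\xi\ge3\gamma/2$, which again gives the claim. ∎

## C The finite-horizon inequality

*Proof of Lemma 5.* For $\tau>0$, let $F^\tau=(F^{-1}+\tau I)^{-1}$ be the Yosida approximation. It is defined everywhere, is Lipschitz, and is strongly monotone with modulus $\sigma_\tau=\sigma/(1+\tau\sigma)$. It satisfies $F^\tau(x+\tau g)=g$ whenever $g\in F(x)$.

We check that its Jacobian is $\theta$-sectorial almost everywhere. For $\theta=\pi/2$, this follows from monotonicity. For $\theta<\pi/2$, define
$$X(y)=\operatorname{prox}_r(y),\qquad Y(y)=A(X(y))+y-X(y),\qquad Z=X+\tau Y .$$
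Then $F^\tau\circ Z=Y$. The map $Z$ is bi-Lipschitz: its inverse sends $z$ to $x+g-A(x)$, where $g=F^\tau(z)$ and $x=z-\tau g$. Almost everywhere, $\nabla Z$ is invertible and $\Pi=\nabla X$ is symmetric with $0\preceq\Pi\preceq I$. For a complex vector $v=(\nabla Z)\xi$,
$$v^*(\nabla F^\tau)v=(\Pi\xi)^*\nabla A\,(\Pi\xi)+\xi^*\Pi(I-\Pi)\xi+\tau\|(\nabla Y)\xi\|^2\in\Sigma_\theta .$$

Now put $G(x)=F^\tau(x+\tau g_0)-g_0$, so that $G(0)=0$. Define $x^\tau=x+\tau(u-f)$ and $c^\tau=c-\tau f$. By (5) and the definition of $c$,
$$G(x_t^\tau)=u_t-f_t\quad(t\le N),\qquad G(c_t^\tau)=-f_t\quad(t\in\mathbb Z).$$
Let $\hat x^\tau$ agree with $x^\tau$ for $t\le N$ and satisfy $(K\hat x^\tau)_t=0$ for $t>N$. Put $u'_t=G(\hat x^\tau_t)-G(c^\tau_t)$. Then $u'\in\ell^2$, and it agrees with $\hat u$ for $t\le N$. Lemma 1 and strong monotonicity give
$$\langle u'-f,M\hat x^\tau\rangle\ge0,\qquad\langle u',\hat x^\tau-c^\tau\rangle\ge\sigma_\tau\|\hat x^\tau-c^\tau\|^2 .$$
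Adding $\gamma$ times the second inequality to the first,
$$\langle u',K\hat x^\tau\rangle\ge\gamma\sigma_\tau\|\hat x^\tau-c^\tau\|^2+\gamma\langle u',c^\tau\rangle+\langle f,M\hat x^\tau\rangle .$$
Both $K\hat x^\tau$ and $c^\tau$ vanish for $t>N$, so we may replace $u'$ by $\hat u$. As $\tau\to0$, we have $\hat x^\tau\to\hat x$ and $c^\tau\to c$ in $\ell^2$. This proves the lemma. ∎

## D Proof of Theorem 3

The proof combines a Bernstein–Walsh polynomial bound, a reduction to block Krylov spaces, and a direct sum. Related polynomial arguments appear in [11, 22, 23]. A block Krylov reduction for symmetric matrices is given in [24], and direct sums for coordinate methods are used in [25].

**Polynomial bound.** Fix one player and write $\kappa=\kappa_i$. On the unit disc, define
$$\zeta(s)=\Big(\frac{1-s}{1+s}\Big)^\beta,\qquad z(s)=\frac{1-\kappa\zeta(s)}{1-\zeta(s)},\qquad\rho=\frac{\kappa^a-1}{\kappa^a+1}.$$
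The function $z$ is analytic except for a simple pole at 0. It extends continuously to the unit circle, and $z(\rho)=0$. Since $\kappa^a\ge2$, we have $\rho\ge e^{-4/\kappa^a}$.

The boundary values of $z$ have the form $1+(\kappa-1)\frac w{1+w}$ with $w\in\Sigma_\theta\cup\{\infty\}$. They lie in $1+\Sigma_\theta$ and in the disc with diameter $[1,\kappa]$. Hence
$$z\in\Sigma_\theta,\qquad\operatorname{Re}z\ge1,\qquad|z|^2\le\kappa\operatorname{Re}z. \tag{12}$$
Replacing $w$ by $1/w$ shows that $\kappa+1-z$ also satisfies (12).

Let $p$ be a polynomial of degree at most $j\le N$ with $p(0)=1$. The function $s^jp(z(s))$ is analytic in the disc. Poisson's formula at $\rho$ and Jensen's inequality give
$$\int|p|^2\,d\varpi\ge\rho^{2j},$$
where $\varpi$ is the image of the Poisson measure under $z$. By Carathéodory's theorem, we may replace $\varpi$ by a probability measure on finitely many boundary values $z_1,\dots,z_m$ with the same moments $\int z^k\bar z^l$ for $k,l\le N$.

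Let $J_0=\operatorname{diag}(z_1,\dots,z_m)$ act on $\mathbb C^m=\mathbb R^{2m}$. Let $v_0$ have as entries the square roots of the masses, scaled so that $\|v_0\|^2=\kappa^a/\mathcal K$. For every real $p$ as above,
$$\|p(J_0)v_0\|^2\ge\frac{\kappa^a}{\mathcal K}e^{-8j/\kappa^a}. \tag{13}$$

**The instance.** On $\mathbb R^{2m}\otimes\mathbb R^{d'}$, put $J=J_0\otimes I$ and $v=v_0\otimes e_1$. Draw a Haar orthogonal matrix $U$, independently for each player, and set
$$A^i(x)=U^\top J(Ux^i-v).$$
The matrix $J$ is normal, so (12) gives Assumptions 1–3. The solution has $x_*^i=U^\top v$ and $\|x_*\|=1$.

**Reduction to polynomials.** Fix the algorithm's random choices. We reveal $U$ on a growing subspace $\mathcal V$, initially $\{0\}$. Given the past, $U$ is uniform among the orthogonal maps with the revealed restriction.

When the block $x^i$ of a query to this player has a component outside $\mathcal V$, add that direction to $\mathcal V$. Its image is uniform on the unit sphere of $(U\mathcal V)^\perp$, so we generate the image by projecting and normalizing a fresh Gaussian vector. Then reveal the answer and add it to $\mathcal V$. Treat the output as a last query with no answer.

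Draw the $N+1$ Gaussian vectors in advance, and view each as a $2m\times d'$ matrix. Let $\mathcal E\subset\mathbb R^{d'}$ be the span of all their rows. The space $\mathcal W=\mathbb R^{2m}\otimes\mathcal E$ contains these vectors and is invariant under $J$. By induction, after $j$ answers from this player,
$$U\mathcal V\subset\operatorname{span}\{Jv,\dots,J^jv\}+\mathcal W .$$
Suppose the player is queried $N_i$ times. Then the output satisfies $Ux^i-v\in-p(J)v+\mathcal W$ for a real polynomial $p$ of degree at most $N_i$ with $p(0)=1$. Projecting onto $\mathcal W^\perp$ gives
$$\|x^i-x_*^i\|\ge\|p(J_0)v_0\|\,\operatorname{dist}(e_1,\mathcal E).$$
The expected squared length of the projection of $e_1$ onto $\mathcal E$ is at most $2m(N+1)/d'$. So for large $d'$, with probability at least $0.9$, we have $\operatorname{dist}(e_1,\mathcal E)\ge1/2$ for all players simultaneously.

**Direct sum.** On this event, (13), Jensen's inequality and $\sum_iN_i\le N$ give
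$$\|x-x_*\|^2\ge\frac14\sum_i\frac{\kappa_i^a}{\mathcal K}e^{-8N_i/\kappa_i^a}\ge\frac14e^{-8N/\mathcal K}.$$
This holds however the algorithm divides its queries among the players. By averaging, some fixed choice of the matrices $U$ gives the same probability bound over the algorithm's randomness. ∎
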